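\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\title{Confidence intervals for $U$-statistics on exchangeable networks under arbitrary degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a $U$-statistic of an exchangeable network is close to degenerate, its rate and its limit depend on the unknown distribution, and normal confidence intervals can fail. We define an interval by reweighting the nodes. It uses the usual normal quantile and has no tuning parameter. For kernels of fixed size on dissociated arrays, under a uniform Lindeberg condition on the Hoeffding projections, we prove that its asymptotic coverage is uniformly at least the nominal level. This holds at every order of degeneracy, whether or not the limit is Gaussian. Its length is at most of the order of the standard deviation, and it is equivalent to the Wald interval when the first-order terms dominate. The proof rests on a non-asymptotic result: a needle decomposition of the Gaussian measure gives a valid confidence region for every polynomial function of a Gaussian mean, with a critical value that depends neither on the dimension nor on the degree. We give applications to row heterogeneity, network comparison and motif frequencies.
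\end{abstract}

\noindent\textbf{MSC2020:} Primary 62G15; secondary 62G20, 60G09, 60G15.

\noindent\textbf{Keywords:} $U$-statistics, row-column exchangeability, degeneracy, uniform inference, stochastic localization.

\section{Introduction}

\paragraph{RCE matrices} A bipartite network with sampled nodes is modelled by the first $m$ rows and $n$ columns of a row-column exchangeable (RCE) matrix $Y$. We consider dissociated matrices, whose blocks on disjoint rows and columns are independent. They can be represented as $Y_{ij}=\phi(\xi_i,\eta_j,\zeta_{ij})$ with independent uniform variables \citep{aldous}. A $U$-statistic $U_N$ averages a kernel $h$ over all submatrices of a given size and estimates $\theta=\E h$. \citet{lm23} proved a central limit theorem for $2\times2$ kernels and used it to build confidence intervals and tests.

\paragraph{Degeneracy} That theorem needs a positive asymptotic variance, and the same paper observes that this fails under natural null hypotheses. The standard deviation $\sigma_N$ of $U_N$ then has a smaller order, and the limit of $(U_N-\theta)/\sigma_N$ is a sum of Wiener chaoses \citep{jn,lm26a,lm26b}. One cannot in general estimate this limit and use its quantiles. Even for the mean of the matrix, no estimator of the limit is uniformly consistent \citep{menzel}.

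For example, take $Y_{ij}=a(\xi_i)$, with mean zero and variance one, and $h=(Y_{11}Y_{22}+Y_{12}Y_{21})/2$. Then $mU_N$ converges to $X^2-1$, where $X$ is standard normal. After the same scaling, the jackknife variance converges to $4X^2$, so the $95\%$ Wald interval has limiting coverage $81\%$. The unbiased variance estimator converges to $4X^2-2$, which is negative more than half of the time.

\paragraph{Uniform inference} The closest result is due to \citet{lm26b}. Under a fourth-moment assumption and a contraction condition, studentizing by the unbiased variance estimator gives uniformly valid Gaussian inference across orders of degeneracy. That paper also locates the boundary beyond which the limit is no longer Gaussian and its guarantee stops. Valid procedures beyond this boundary are known for means and related estimators \citep{menzel,ddg}. For motif counts, \citet{cdb} select the limit by a preliminary test, at a fixed graphon. General devices for irregular problems include incomplete $U$-statistics \citep{sdl} and convex hulls of split-sample estimates \citep{hulc}, which lose precision, and critical values enlarged according to curvature \citep{am}.

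\paragraph{Intervals under arbitrary degeneracy} We show that validity beyond the Gaussian boundary requires no loss of rate, and no loss of length in regular cases. Give each node $x$ a weight $1+w_x$ and let $U_N(w)$ be the reweighted statistic. With $Z$ an auxiliary standard normal variable, our $95\%$ interval is
\[
I_N=\big\{\E_Z\,U_N\big((s+Z)w\big):\ |w|\le1,\ |s|\le1.96\big\}.
\]
For a kernel of fixed size, under a Lindeberg condition on its projections, $I_N$ has asymptotic coverage at least $95\%$ along every sequence of distributions. Its length is $O_P(\sigma_N)$, and it is equivalent to $U_N\pm1.96\,\sigma_N$ when the first-order terms dominate. In the example above, its limiting coverage is $97\%$. A closed-form enlargement of $I_N$ has the same three properties. The result also covers classical $U$-statistics and unipartite networks.

Taking the range of a statistic over a ball of weights is the idea of empirical likelihood \citep{owen}. The new ingredient is the average over $Z$, which lets us keep the normal quantile for every kernel. It comes from a decomposition of the Gaussian measure into one-dimensional Gaussian measures that all give a prescribed function the same integral. Such decompositions belong to the localization method of convex geometry, and Section~\ref{sec:needles} gives the credits. We are not aware of their earlier use for confidence sets.

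\paragraph{Outline} Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:app} applies them to networks, and Section~\ref{sec:disc} describes their limits. The appendices contain the approximation of $U_N(w)$ by a Gaussian polynomial.

\section{Main result}\label{sec:main}

\subsection{Asymptotic framework}

The node set $\mathcal V$ consists of $L$ classes, of sizes $n_1,\dots,n_L$. The sizes depend on an index $N$ and all tend to infinity, with no constraint on their ratios. Independent uniform variables $\zeta_S$ are attached to the non-empty sets $S$ of nodes.

A \emph{frame} is a finite set $T$ of positions, each belonging to a class. Its \emph{type} is the number of positions in each class. We write $\nu_T$ for the product, over the positions of $T$, of the sizes of their classes. An \emph{embedding} is a class-preserving injection $u:T\to\mathcal V$. A \emph{kernel} on $T$ is a square-integrable function $\varphi$ of independent uniform variables $(\zeta_S)_{\emptyset\ne S\subset T}$, and $\varphi(u)$ is its value at $(\zeta_{u(S)})_S$. It is \emph{symmetric} if $\varphi(u)$ depends only on the set $u(T)$.

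We fix a frame $T_0$ with $d$ positions and a symmetric kernel $h$ on it. Let $\mathcal W$ be the collection of node sets of the type of $T_0$, and $h_W$ the value of $h$ on $W\in\mathcal W$. Set
\[
U_N=|\mathcal W|^{-1}\sum_{W\in\mathcal W}h_W,\qquad \theta=\E h,\qquad \sigma_N^2=\Var\,U_N .
\]
Dissociated RCE matrices correspond to $L=2$, with $(n_1,n_2)=(m,n)$. Samples of i.i.d.\ variables and unipartite graphon models correspond to $L=1$, and two independent bipartite networks to $L=4$.

As a function of the $\zeta_S$, the kernel $h$ may change with $N$. The distribution of the network may therefore change too. Since our statements hold along every such sequence, they hold uniformly over any class on which their hypotheses hold uniformly.

Let $\E_S$ be the conditional expectation given $(\zeta_{S'})_{S'\subset S}$. Independence gives $\E_S\E_T=\E_{S\cap T}$. Hence the operators $\pi_T=\sum_{S\subset T}(-1)^{|T\setminus S|}\E_S$ are mutually orthogonal projections, and $h=\sum_{T\subset T_0}\pi_Th$. For RCE matrices, this is the Hoeffding decomposition of \citet{ldmr}. Orthogonality gives
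\begin{equation}\label{eq:var}
\sigma_N^2\asymp\sum_{\emptyset\ne T\subset T_0}\nu_T^{-1}\,\E[(\pi_Th)^2],
\end{equation}
with constants depending only on $d$.

\begin{assumption}[Lindeberg condition]\label{ass}
We have $\sigma_N>0$. For all $\emptyset\ne S\subset T\subset T_0$ and $\epsilon>0$, the variable $Q=\E_S[(\pi_Th)^2]/(\nu_T\sigma_N^2)$ satisfies
\[
\E\big[Q\,\one\{Q>\epsilon\nu_S\}\big]\longrightarrow0 .
\]
\end{assumption}

For the mean of an i.i.d.\ sample, this is the usual Lindeberg condition. It places no restriction on which terms of \eqref{eq:var} dominate. Sufficient conditions are given in Section~\ref{sec:models}.

\subsection{Theorems}

Fix $\alpha\in(0,1)$ and let $z$ be the standard normal quantile of order $1-\alpha/2$. We write $|\cdot|$ for Euclidean norms. For $w\in\R^{\mathcal V}$, define
\[
U_N(w)=U_N+\frac1{|\mathcal W|}\sum_{W}(h_W-U_N)\prod_{x\in W}(1+w_x)
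=U_N+\sum_{S\ne\emptyset}A_S\prod_{x\in S}w_x,
\]
where $A_S=|\mathcal W|^{-1}\sum_{W\supset S}(h_W-U_N)$. This polynomial has degree at most $d$ and is computed from the data. Let $J_k=\sum_{|S|=k}A_S^2$. Up to finite-sample factors, $J_1$ is the jackknife variance estimator.

\begin{definition}
For a polynomial $\Phi$ on a Euclidean space and $Z\sim\mathcal N(0,1)$, let
\[
\I(\Phi)=\big\{\E_Z\,\Phi((s+Z)w):\ |w|\le1,\ |s|\le z\big\}.
\]
This is a compact interval containing $\Phi(0)$. With $q_k(s)=\E[(s+Z)^k]$, we set
\[
I_N=\I(U_N(\cdot)),\qquad
\bar I_N=\Big[U_N\pm\sum_{k=1}^d q_k(z)\sqrt{J_k/k!}\Big].
\]
\end{definition}

We have $q_1(z)=z$, $q_2(z)=z^2+1$, and $|q_k(s)|\le q_k(z)$ for $|s|\le z$. Since $\sum_{|S|=k}\prod_{x\in S}w_x^2\le|w|^{2k}/k!$, the Cauchy--Schwarz inequality gives $I_N\subset\bar I_N$.

\begin{theorem}[Main theorem]\label{th:main}
Under Assumption~\ref{ass}, the following holds for $I=I_N$ and for $I=\bar I_N$.
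\begin{enumerate}
\item $\liminf_{N\to\infty}\Prob(\theta\in I)\ge1-\alpha$.
\item $\E[\mathrm{length}(I)^2]\le C\sigma_N^2$, where $C$ depends only on $d$ and $\alpha$.
\item If the terms with $|T|\ge2$ in \eqref{eq:var} are $o(\sigma_N^2)$, then the endpoints of $I$ are $U_N\pm z\sigma_N+o_P(\sigma_N)$ and $\Prob(\theta\in I)\to1-\alpha$.
\end{enumerate}
\end{theorem}

A degenerate statistic can still be asymptotically normal, and $I_N$ is then longer than necessary. One tuning sequence removes this loss. Let $\widehat V_N$ be the unbiased variance estimator, that is, $U_N^2$ minus the average of $h_Wh_{W'}$ over disjoint $W,W'\in\mathcal W$. For a polynomial $\Phi$, let
\[
\kappa(\Phi)=\sup_{|w|\le1}\big|\Phi(w)-\Phi(0)-\langle\nabla\Phi(0),w\rangle\big|.
\]
Given $\tau_N>0$, let $I_N'=[U_N\pm z\widehat V_N^{1/2}]$ if $\widehat V_N>0$ and $\kappa(U_N(\cdot))\le\tau_N\widehat V_N^{1/2}$. Otherwise let $I'_N=I_N$.

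\begin{theorem}\label{th:hybrid}
Let Assumption~\ref{ass} hold and $\tau_N\to0$. Then $\liminf_N\Prob(\theta\in I_N')\ge1-\alpha$, and the length of $I'_N$ is $O_P(\sigma_N)$.

Suppose also that $(U_N-\theta)/\sigma_N$ converges in distribution to $\mathcal N(0,1)$. Then there is a sequence $\tau_N^*\to0$, depending on the distributions, such that the endpoints of $I'_N$ are $U_N\pm z\sigma_N+o_P(\sigma_N)$ whenever $\tau_N\ge\tau_N^*$.
\end{theorem}

Both theorems come from the following non-asymptotic result, which we state for several parameters.

\begin{theorem}\label{th:gauss}
Let $X\sim\mathcal N(\mu,\mathrm{Id}_k)$, and let $f:\R^k\to\R^r$ be continuous with at most exponential growth. With $Z\sim\mathcal N(0,\mathrm{Id}_r)$, define
\[
\mathcal C(x)=\big\{\E_Z f(x+V(s+Z)):\ V\in\R^{k\times r},\ \|V\|_{\rm op}\le1,\ |s|^2\le\chi^2_{r,1-\alpha}\big\}.
\]
Then $\Prob_\mu\big(\E_\mu f(X)\in\mathcal C(X)\big)\ge1-\alpha$ for every $\mu\in\R^k$.
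\end{theorem}

If $f$ is affine, $\mathcal C(X)$ is the Wald ellipsoid, so the critical value cannot be lowered. Every polynomial in $\mu$ has the form $\E_\mu f(X)$: replace each monomial $\mu^\beta$ by the monic Hermite polynomial $H_\beta(X)=\prod_jH_{\beta_j}(X_j)$. The theorem therefore covers all polynomial parameters, including at their singular points.

\subsection{Gaussian needles}\label{sec:needles}

The localization method of \citet{ls} reduces integral constraints to one-dimensional measures, called needles. We need needles that are themselves Gaussian. We obtain them from a discrete form of the stochastic localization of \citet{eldan}. Steering that process so that an integral stays fixed, until a rank-one object remains, is an idea of \citet{ekz}. \citet{klartag} used the process to split a Gaussian measure into Gaussian measures of low rank. We give a complete proof of the version needed here.

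\begin{proposition}\label{prop:needle}
Let $\gamma=\mathcal N(\mu,\mathrm{Id}_k)$ and let $f:\R^k\to\R^r$ be $\gamma$-integrable. There are a random vector $X_0$, a random $k\times r$ matrix $V$ with $\|V\|_{\rm op}\le1$, and $Z_0\sim\mathcal N(0,\mathrm{Id}_r)$ independent of $(X_0,V)$, such that $X=X_0+VZ_0$ has distribution $\gamma$ and
\[
\E[f(X)\mid X_0,V]=\int f\,d\gamma\quad\text{almost surely}.
\]
\end{proposition}

\begin{proof}
For $k\le r$, take $X_0=\mu$ and $VV^\top=\mathrm{Id}_k$. Assume $k>r$. Let $\tilde f$ be smooth with compact support, and let $F(x,\Sigma)$ be its integral under $\mathcal N(x,\Sigma)$. Fix $\delta\in(0,1)$ and start from $(x_0,\Sigma_0)=(\mu,\mathrm{Id}_k)$.

If the $(r+1)$-th largest eigenvalue of $\Sigma_j$ is less than $\delta$, the process stays where it is. Otherwise, choose measurably a unit vector $e$ in the span of $r+1$ leading eigenvectors such that $\partial_eF(x_j,\Sigma_j)=0$. The derivative is taken in $x$, so this imposes only $r$ linear conditions. With a new standard normal variable $\omega_j$, set
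\[
x_{j+1}=x_j+\sqrt\delta\,\omega_je,\qquad\Sigma_{j+1}=\Sigma_j-\delta ee^\top .
\]
Then $0\preceq\Sigma_{j+1}\preceq\mathrm{Id}_k$. Each move lowers the trace by $\delta$, so the process has stopped by time $J=\lceil k/\delta\rceil$.

The conditional mean of the measure $\mathcal N(x_{j+1},\Sigma_{j+1})$ is $\mathcal N(x_j,\Sigma_j)$. Hence $\mathcal N(x_J,\Sigma_J)$ has mean $\gamma$, and $F(x_j,\Sigma_j)$ is a martingale. Given the past, write its next value as $b(\omega_j)$. We have $\E b'(\omega_j)=\sqrt\delta\,\partial_eF(x_j,\Sigma_j)=0$. Two applications of the Gaussian Poincar\'e inequality give
\[
\E|b-\E b|^2\le\E|b'|^2\le\E|b''|^2\le C\delta^2,
\]
where $C$ depends on $\tilde f$. Thus $\E|F(x_J,\Sigma_J)-\int\tilde f\,d\gamma|^2\le C(k+1)\delta$.

Let $X_0=x_J$, and let $VV^\top$ be the part of $\Sigma_J$ on $r$ leading eigenvectors. With new independent standard normal vectors $Z_0$ and $Z_1$, put
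\[
X=X_0+VZ_0+(\Sigma_J-VV^\top)^{1/2}Z_1 .
\]
Then $X\sim\gamma$, $\E|X-X_0-VZ_0|^2\le k\delta$, and
\[
\E\Big|\E[f(X)\mid X_0,V]-\int f\,d\gamma\Big|\le2\|f-\tilde f\|_{L^1(\gamma)}+\sqrt{C(k+1)\delta}.
\]
Choose a sequence of pairs $(\tilde f,\delta)$ along which $\delta$ and this bound tend to zero. The vectors $(X,X_0,V,Z_0)$ are tight. Any weak limit satisfies $X=X_0+VZ_0\sim\gamma$, with $Z_0$ standard normal and independent of $(X_0,V)$.

For bounded continuous $\chi$, the quantity $\E[(f(X)-\int f\,d\gamma)\chi(X_0,V)]$ passes to the limit. Indeed, $X$ always has distribution $\gamma$, so $f$ can be replaced by a bounded continuous function with a uniformly small error. The limit is zero, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
The coverage depends only on the distribution of $X$, so we may use the representation of Proposition~\ref{prop:needle}. For its matrix $V$ and for $s=-Z_0$,
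\[
\E_Zf(X+V(s+Z))=\E_Zf(X_0+VZ)=\E_\mu f(X).
\]
This choice is allowed when $|Z_0|^2\le\chi^2_{r,1-\alpha}$, which has probability $1-\alpha$.
\end{proof}

To pass to $U$-statistics, we need coverage with a margin that is uniform in the dimension. We use the inequality of \citet{cw}: if $P\neq0$ is a polynomial of degree at most $d$ and $X$ is standard normal in any dimension, then
\begin{equation}\label{eq:cw}
\Prob\big(|P(X)|\le t\,\E[P(X)^2]^{1/2}\big)\le Cd\,t^{1/d},\qquad t>0,
\end{equation}
with a universal constant $C$.

\begin{lemma}\label{lem:margin}
For every $\epsilon>0$ there is $\delta=\delta(\epsilon,d,\alpha)>0$ with the following property. If $X$ is standard normal in any dimension, and $P$ has degree at most $d$ with $\E P(X)=0$ and $\Var\,P(X)\ge1/2$, then
\[
\Prob\big([-\delta,\delta]\subset\I(P(X+\cdot))\big)\ge1-\alpha-\epsilon .
\]
\end{lemma}

\begin{proof}
First let $p=\sum_{j=j_0}^db_jH_j$ be a polynomial in one variable, with $j_0\ge1$ and $b_{j_0}\ne0$, and let $|x|<z$. Fix $y\in\R$. For small $t>0$, the pair $w=\sqrt{1-t^2}$, $s=(ty-x)/w$ is allowed in $\I(p(x+\cdot))$. By Mehler's formula, it gives the point
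\[
\E\,p\big(ty+\sqrt{1-t^2}\,Z\big)=\sum_{j\ge j_0}b_jt^jH_j(y).
\]
Since $H_{j_0}$ takes both signs, zero is interior to $\I(p(x+\cdot))$.

The endpoints of this interval are continuous in $(p,x)$ and positively homogeneous in $p$. By compactness, for every $z'<z$ there is $c>0$ such that $\I(p(x+\cdot))$ contains $\pm c|p(x)|$. This holds for all $|x|\le z'$ and all $p$ of degree at most $d$ with Gaussian mean zero.

Apply Proposition~\ref{prop:needle} to $P$, with $r=1$. The polynomial $p(t)=P(X_0+tV)$ has Gaussian mean zero, and $p(Z_0)=P(X)$. Restricting $w$ to multiples of $V$ shows that $\I(P(X+\cdot))\supset\I(p(Z_0+\cdot))$. So the former interval contains $\pm c|P(X)|$ when $|Z_0|\le z'$. Choose $z'$ close to $z$ and apply \eqref{eq:cw}.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

For a polynomial $\Phi$, write $\|\Phi\|_R=\sup_{|w|\le R}|\Phi(w)|$. In degree at most $d$, the expectation defining $\I(\Phi)$ equals a Gauss--Hermite sum with positive weights. Hence there is $R=R(d,\alpha)\geq1$ such that
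\begin{equation}\label{eq:lip}
\text{the endpoints of $\I(\Phi)$ are $1$-Lipschitz for $\|\cdot\|_R$.}
\end{equation}
Let $\Phi_N(w)=(U_N(w)-\theta)/\sigma_N$. Then $\theta\in I_N$ if and only if $0\in\I(\Phi_N)$.

It suffices to prove each asymptotic statement along an arbitrary free ultrafilter on the indices $N$. We fix one. In this subsection, the next one and Appendices~\ref{app:sums}--\ref{app:structure}, limits in $N$ are taken along it. This replaces repeated extraction of subsequences.

The next proposition says that reweighting the nodes acts as a translation of a Gaussian vector. It is proved in Appendix~\ref{app:structure}.

\begin{proposition}\label{prop:structure}
Let Assumption~\ref{ass} hold. There are finite or countable families of integers $d_k\in\{1,\dots,d\}$, random variables $X_k$ and random vectors $g_k\in\R^{\mathcal V}$, and real numbers $(c_\beta)_{1\le|\beta|\le d}$ with $\sum_\beta\beta!c_\beta^2=1$, as follows. Only $X_k$ and $g_k$ depend on $N$. For each $\ell$, write $X=(X_1,\dots,X_\ell)$, let $G$ have rows $g_1,\dots,g_\ell$, and let $P_\ell=\sum c_\beta H_\beta$, summed over the $\beta$ supported in $\{1,\dots,\ell\}$.
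\begin{enumerate}
\item For each $\ell$, $X\to\mathcal N(0,\mathrm{Id}_\ell)$ in distribution and $GG^\top\to\mathrm{diag}(d_1,\dots,d_\ell)$ in probability.
\item For all $R,\delta>0$, $\lim_\ell\lim_N\Prob(\|\Phi_N-P_\ell(X+G\,\cdot)\|_R>\delta)=0$. For a finite family, $\ell$ stops at its size.
\item $\widehat V_N/\sigma_N^2$ is bounded in probability. In the \emph{linear case}, where $c_\beta=0$ for $|\beta|\ge2$, the family is finite and $\widehat V_N/\sigma_N^2\to1$ in probability.
\item Under the hypothesis of part 3 of Theorem~\ref{th:main}, the linear case holds with all $d_k=1$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $\epsilon>0$ and take $\delta$ from Lemma~\ref{lem:margin}. Choose $\ell$ such that $P_\ell$ has Gaussian variance at least $1/2$ and
\begin{equation}\label{eq:close}
\lim_N\Prob\big(\|\Phi_N-P_\ell(X+G\,\cdot)\|_R>\delta/4\big)\le\epsilon .
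\end{equation}
Since $d_k\ge1$, the image of the unit ball under $G$ contains a centred ball of radius $1-o_P(1)$. By \eqref{eq:lip}, $\I(P_\ell(X+G\,\cdot))$ therefore contains an interval whose endpoints are within $o_P(1)$ of those of $\I(P_\ell(X+\cdot))$.

The latter endpoints are continuous functions of $X$. Lemma~\ref{lem:margin} and the portmanteau theorem give
\[
\lim_N\Prob\big([-\delta/2,\delta/2]\subset\I(P_\ell(X+G\,\cdot))\big)\ge1-\alpha-\epsilon .
\]
With \eqref{eq:lip} and \eqref{eq:close}, this yields $\lim_N\Prob(0\in\I(\Phi_N))\ge1-\alpha-2\epsilon$. Part 1 follows, since $I_N\subset\bar I_N$.

Part 2 follows from the bound $\E J_k\le C\sigma_N^2$ of Lemma~\ref{lem:expansion}. Under the hypothesis of part 3, that lemma also gives $J_k=o_P(\sigma_N^2)$ for $k\ge2$. Both intervals then have endpoints $U_N\pm z\sqrt{J_1}+o_P(\sigma_N)$.

In the linear case, $P_\ell(x)=\langle c,x\rangle$ with $|c|=1$. So $\Phi_N(0)$ is asymptotically standard normal and, by \eqref{eq:lip}, $I_N$ has endpoints
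\begin{equation}\label{eq:linear}
U_N\pm z\sigma_N\Big(\sum_kd_kc_k^2\Big)^{1/2}+o_P(\sigma_N).
\end{equation}
When all $d_k=1$, this proves part 3.
\end{proof}

\subsection{Proof of Theorem~\ref{th:hybrid}}

\begin{proof}
The length bound follows from Theorem~\ref{th:main} and part 3 of Proposition~\ref{prop:structure}.

In the linear case, $\widehat V_N/\sigma_N^2\to1$. By \eqref{eq:linear}, both candidates for $I_N'$ contain $[U_N\pm(z-o_P(1))\sigma_N]$. The limiting coverage is thus at least $1-\alpha$, whichever is selected. In this case we also have $\kappa(\Phi_N)=o_P(1)$.

Otherwise, fix $\beta$ with $|\beta|\ge2$ and $c_\beta\ne0$. On polynomials of degree at most $d$, the seminorm $\kappa$ satisfies
\[
C^{-1}|\partial^\beta\Phi(0)|\le\kappa(\Phi)\le C\|\Phi\|_1,
\]
where $C$ depends only on $d$. These bounds follow from the equivalence of norms, after restricting $\Phi$ to the coordinates in $\beta$ and to lines, respectively. As in the previous proof,
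\[
\kappa(P_\ell(X+G\,\cdot))\ge C^{-1}|\partial^\beta P_\ell(X)|-o_P(1).
\]
For all large $\ell$, the Gaussian mean of $\partial^\beta P_\ell$ is $\beta!c_\beta$. By \eqref{eq:cw} and part 2 of Proposition~\ref{prop:structure},
\[
\lim_{\delta\to0}\lim_N\Prob(\kappa(\Phi_N)\le\delta)=0 .
\]
Since $\tau_N\to0$ and $\widehat V_N=O_P(\sigma_N^2)$, we have $I_N'=I_N$ with probability tending to one. Theorem~\ref{th:main} gives the coverage.

Finally, $\Phi_N(0)$ converges in distribution to $\sum_\beta c_\beta H_\beta$ evaluated at independent standard normal variables. A finite sum of Wiener chaoses whose highest non-zero order is $j$ has two-sided tail at least $\exp(-at^{2/j})$, for some $a$ and all large $t$ \citep[Theorem 6.12]{janson}. A normal limit thus forces the linear case along every ultrafilter. Then $\kappa(\Phi_N)\to0$ and $\widehat V_N/\sigma_N^2\to1$ in probability along the whole sequence. Any $\tau_N^*$ tending to zero slowly enough has the stated property.
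\end{proof}

\section{Applications}\label{sec:app}

\subsection{Network models}\label{sec:models}

In a latent block model, the rows and columns receive independent labels. Given the labels, the entries are independent, with distributions that depend on the two labels. The following proposition is proved in Appendix~\ref{app:lindeberg}.

\begin{proposition}\label{prop:lindeberg}
Suppose that $\sigma_N>0$, and fix $c>0$. Assumption~\ref{ass} holds in each of the following cases.
\begin{enumerate}
\item The distribution and the square-integrable kernel do not depend on $N$.
\item For every non-empty $T\subset T_0$, $\E[(\pi_Th)^4]\le c^{-1}\E[(\pi_Th)^2]^2$.
\item The data are a fixed number of independent latent block models with block proportions at least $c$. Either the entries are Bernoulli with parameters in $[c,1-c]$ and the kernel is arbitrary, or they are Poisson with means in $[c,1/c]$ and the kernel is a polynomial of bounded degree.
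\item The data follow a Bernoulli latent block model with proportions at least $c$ and parameters in $[c\rho_N,(1-c)\rho_N]$, where $\rho_N\le1$. The kernel counts the copies, not necessarily induced, of a fixed bipartite graph. Each non-empty subgraph of it, with $r_1$ rows, $r_2$ columns and $e$ edges, satisfies $m^{r_1}n^{r_2}\rho_N^e\to\infty$.
\end{enumerate}
\end{proposition}

Case 2 includes the fourth-moment assumption of \citet{lm26b}. Indeed, $\pi_Th$ is a sum of boundedly many of the orthogonal graph projections used there. We do not need the contraction or compactness conditions of that paper.

\subsection{Row heterogeneity}

In the Poisson bipartite expected degree model, $Y_{ij}$ has conditional mean $\lambda f(\xi_i)g(\eta_j)$, with $\int f=\int g=1$. \citet{lm23} estimates $F_2=\int f^2$ by the ratio of the $U$-statistics with kernels
\[
h_1=\tfrac12(Y_{11}Y_{12}+Y_{21}Y_{22}),\qquad h_2=\tfrac12(Y_{11}Y_{22}+Y_{12}Y_{21}),
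\]
whose means are $\lambda^2F_2$ and $\lambda^2$. The asymptotic variance obtained there is proportional to $\Var[(f(\xi)-F_2)^2]$, and the paper notes that it vanishes for $f\equiv1$.

It also vanishes whenever $|f-F_2|$ is constant. For every $F_2>1$, this happens for the function $f$ of mean one with the two values $F_2\pm\sqrt{F_2^2-F_2}$. An example has three quarters of the rows with weight $2/3$ and one quarter with weight $2$. The projection of $h_1-F_2h_2$ on two rows is
\[
-\lambda^2F_2\,(f(\xi_1)-1)(f(\xi_2)-1),
\]
which then contributes a centred chi-square term to the limit when $m\asymp n$. Thus non-Gaussian limits occur at every value $F_2>1$, and they cannot be avoided by keeping $F_2$ away from one.

Consider the set of $x\geq1$ such that the interval $I_N$ for the kernel $h_1-xh_2$ contains zero. By Theorem~\ref{th:main}, it covers $F_2$ with asymptotic probability at least $1-\alpha$. This holds for every fixed $\lambda>0$ and bounded $f,g$. It also holds uniformly over the step functions of case 3, including near $f\equiv1$ and near the two-valued functions above.

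\subsection{Network comparison}

For two independent networks $A$ and $B$ from this model, take $L=4$ and the kernel $h_1^Ah_2^B-h_2^Ah_1^B$. Its mean is $(\lambda^A\lambda^B)^2(F_2^A-F_2^B)$. We reject $F_2^A=F_2^B$ when $0\notin I_N$. This test has asymptotic level at most $\alpha$ uniformly over case 3, whatever the relative sizes of the networks. By part 2 of Theorem~\ref{th:main}, its power tends to one whenever $|\theta|/\sigma_N\to\infty$.

\subsection{Motif frequencies}

Motif counts are degenerate in many balanced block models. Case 3 gives intervals for every motif frequency that are uniformly valid around such models. Case 4 extends this to non-induced counts in sparse networks, provided that the expected count of each subgraph of the motif diverges.

For $d=2$, the term of degree two is bounded by a matrix norm. For the edge density $\bar Y$, the interval $I_N$ is contained in the interval with centre $\bar Y$ and half-width
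\[
z\Big(\sum_i\frac{(\bar Y_{i\cdot}-\bar Y)^2}{m^2}+\sum_j\frac{(\bar Y_{\cdot j}-\bar Y)^2}{n^2}\Big)^{1/2}
+\frac{1+z^2}{2mn}\,\big\|(Y_{ij}-\bar Y)_{i,j}\big\|_{\rm op}.
\]
This interval lies inside $\bar I_N$, so it has all the properties of Theorem~\ref{th:main}.

\section{Discussion}\label{sec:disc}

Under a Lindeberg condition, one interval is valid at all orders of degeneracy and loses nothing to first order in regular cases. This is consistent with the impossibility result of \citet{menzel}, because the distribution of $U_N$ is never estimated.

\paragraph{Exactness} In degenerate cases we prove a lower bound on the coverage, and the coverage can exceed $1-\alpha$. In the linear case, \eqref{eq:linear} shows that $I_N$ is at most $\sqrt d$ times as long as the Wald interval based on $\sigma_N$. Theorem~\ref{th:hybrid} removes this factor. We do not claim that the length is optimal for non-Gaussian limits.

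\paragraph{Computational cost} The endpoints of $I_N$ and the quantity $\kappa$ require polynomial optimization over a ball, which can be hard for $d\ge3$. Any interval between $I_N$ and $\bar I_N$ satisfies Theorem~\ref{th:main}, so relaxations may be used. The interval $\bar I_N$ needs only a constant multiple of the work of summing the kernel over $\mathcal W$. Its constants grow quickly with $d$, and we have not studied its finite-sample performance.

\paragraph{Berry--Esseen} Theorem~\ref{th:gauss} is non-asymptotic, but the passage to $U$-statistics uses compactness and gives no rate for the coverage error. Such a rate remains to be found. Kernels of growing size and motifs in the Poisson regime are also outside our results.

\appendix

\section{Weighted sums}\label{app:sums}

A kernel $\varphi$ on $T$ is \emph{degenerate} if $\varphi=\pi_T\varphi$, that is, if $\E_S\varphi=0$ for all $S\subsetneq T$. For such a kernel, let
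\[
\Lambda(\varphi;w)=\nu_T^{-1/2}\sum_u\varphi(u)\prod_{a\in T}(1+w_{u(a)}),
\]
summed over the embeddings of $T$. If $T$ is empty, $\Lambda(\varphi;w)$ is the constant $\varphi$. Symmetrizing $\varphi$ does not change $\Lambda$.

For a kernel $g$ on a frame $F$ and for $K\subset F$, let
\[
B_K(g)^2=\sum_{v}\Big(\sum_{u:\,u|_K=v}g(u)\Big)^2,
\]
where $v$ runs over the embeddings of $K$. For any vectors $w^{(a)}\in\R^{\mathcal V}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\Big|\sum_ug(u)\prod_{a\in K}w^{(a)}_{u(a)}\Big|\le B_K(g)\prod_{a\in K}|w^{(a)}| .
\end{equation}

\begin{lemma}\label{lem:B}
If $g=\pi_Tg$ for some $T\subset F$, then $\E[B_K(g)^2]\le|T|!\,\nu_F^2\,\nu_{T\cup K}^{-1}\,\E[g^2]$.
\end{lemma}

\begin{proof}
We have $\E[g(u)g(u')]=0$ unless $u(T)=u'(T)$. There are at most $\nu_F$ choices of $u$. For each, at most $|T|!\,\nu_F/\nu_{T\cup K}$ embeddings $u'$ agree with $u$ on $K$ and satisfy $u'(T)=u(T)$.
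\end{proof}

In particular, a degenerate kernel satisfies
\begin{equation}\label{eq:sup}
\E\|\Lambda(\varphi;\cdot)\|_R^2\le C\,\E[\varphi^2],
\end{equation}
where $C$ depends only on $R$ and the size of the frame. For polynomials of bounded degree, restriction to segments gives the dimension-free bound
\begin{equation}\label{eq:markov}
\sup_{|w|\le R}|\nabla\Phi(w)|\le C\|\Phi\|_{R+1}.
\end{equation}

Let $\iota_T$ be the number of embeddings of $T$, so that $\iota_T\asymp\nu_T$. For each type $t$ of a non-empty subset $T\subset T_0$, let $b_t$ be the number of subsets of that type and set
\[
\bar h_t=b_t\,\sigma_N^{-1}\iota_T^{-1}\nu_T^{1/2}\,\pi_Th .
\]
These kernels are symmetric and degenerate. By \eqref{eq:var}, they are bounded in $L^2$.

\begin{lemma}\label{lem:expansion}
We have $\Phi_N(0)=\sum_t\Lambda(\bar h_t;0)$ and $\E\|\Phi_N-\sum_t\Lambda(\bar h_t;\cdot)\|_R^2\to0$ for every $R$. Moreover, $\E J_k\le C\sigma_N^2$, with $C$ depending only on $d$. Under the hypothesis of part 3 of Theorem~\ref{th:main}, $\E J_k=o(\sigma_N^2)$ for $k\ge2$.
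\end{lemma}

\begin{proof}
Write $h(u)-U_N=\sum_{T\ne\emptyset}\pi_Th(u)-(U_N-\theta)$. Expand the product of weights over the subsets $K\subset T_0$ that carry a factor $w$. In $\Phi_N$, the terms with $T\ne\emptyset$ and $K\subset T$ add up to $\sum_t\Lambda(\bar h_t;w)$. The contribution of $U_N-\theta$ with $K=\emptyset$ cancels. By \eqref{eq:var}, \eqref{eq:cs} and Lemma~\ref{lem:B}, the norm $\|\cdot\|_R$ of every other term has second moment $O(1/\min_cn_c)$. Those terms vanish at $w=0$.

The same expansion of $A_S$, with Lemma~\ref{lem:B} applied to each $\pi_Th$ and to the constant $1$, gives
\[
\E J_k\le C\sum_{|K|=k}\Big(\sum_{T\ne\emptyset}\nu_{T\cup K}^{-1}\E[(\pi_Th)^2]+\nu_K^{-1}\sigma_N^2\Big).
\]
This is at most $C'\sigma_N^2$. For the last claim, note that $K\not\subset T$ when $k\ge2$ and $|T|=1$.
\end{proof}

\section{Product formula}\label{app:product}

A sequence $\varphi=(\varphi_N)$ of degenerate kernels on a fixed frame $T$ is \emph{admissible} if it is bounded in $L^2$ and the variables $Q_S=\E_S[\varphi^2]$ satisfy
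\[
\E[Q_S\one\{Q_S>\epsilon\nu_S\}]\to0\quad\text{for all }\epsilon>0\text{ and }\emptyset\ne S\subset T.
\]
Assumption~\ref{ass} says that the $\bar h_t$ are admissible.

For non-negative variables with $Q\le2Q'+2Q''$, we have
\[
Q\one\{Q>x\}\le4Q'\one\{Q'>x/4\}+4Q''\one\{Q''>x/4\}.
\]
Hence the admissible sequences form a vector space, closed for the seminorm $\lim_N\E[\varphi^2]^{1/2}$. Symmetrization preserves admissibility. So does the tensor product $\varphi\otimes\psi$, defined on the disjoint union of the frames, since its variables $Q_S$ are products of two independent factors.

Let $\varphi$ and $\psi$ be degenerate kernels on $T$ and $T'$. Let $M$ be a class-preserving partial matching between $T$ and $T'$. Identifying the matched positions gives a frame $F=D\sqcup M$, where $M$ also denotes the set of identified positions and $D$ is the set of unmatched ones. The \emph{contraction} is $\varphi\otimes_M\psi=\E_D[\varphi\psi]$.

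If $a\in D$, only one of the two factors involves $a$, so $\E_{F\setminus\{a\}}[\varphi\psi]=0$. Thus the contraction is degenerate on $D$, and the only non-zero projections of $\varphi\psi$ are on the sets $D\cup S$ with $S\subset M$. The conditional Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:contr}
\E\big[(\E_{D\cup S}[\varphi\psi])^2\big]\le\E\big[\E_{D\cup S}[\varphi^2]\,\E_{D\cup S}[\psi^2]\big]=\E\big[\E_S[\varphi^2]\,\psi^2\big].
\end{equation}
The equality holds because $(D\cup S)\cap T$ and $(D\cup S)\cap T'$ intersect in $S$. For $S=\emptyset$, we get $\E[(\varphi\otimes_M\psi)^2]\le\E[\varphi^2]\E[\psi^2]$.

\begin{lemma}\label{lem:product}
For admissible $\varphi$ and $\psi$,
\begin{align*}
\Lambda(\varphi;w)\Lambda(\psi;w)&=\sum_M\Lambda(\varphi\otimes_M\psi;w)+o(1),\\
\langle\nabla\Lambda(\varphi;w),\nabla\Lambda(\psi;w)\rangle&=\sum_M|M|\,\Lambda(\varphi\otimes_M\psi;w)+o(1).
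\end{align*}
For every $R$, the norm $\|\cdot\|_R$ of each remainder tends to zero in $L^1$.
\end{lemma}

\begin{proof}
Choose $\epsilon_N\to0$ so slowly that $\E[Q_S\one\{Q_S>\epsilon_N\nu_S\}]\to0$ for all non-empty $S\subset T$. Let $\varphi'=\varphi\prod_{S\neq\emptyset}\one\{Q_S\le\epsilon_N\nu_S\}$. Then $\pi_T\varphi'-\varphi\to0$ in $L^2$. For all $S'\subset T$ and all non-empty $S\subset T$,
\[
\E_S[(\E_{S'}\varphi')^2]\le\E_{S\cap S'}[\varphi'^2]\le\max(\epsilon_N\nu_S,\E[\varphi^2]).
\]
By \eqref{eq:sup}, \eqref{eq:markov} and \eqref{eq:contr}, we may replace $\varphi$ by $\pi_T\varphi'$ in both formulas. We can thus assume that the essential supremum of $\E_S[\varphi^2]$ is $o(\nu_S)$ for every non-empty $S$.

Sort the pairs of embeddings of $T$ and $T'$ by the matching $M$ of the positions sent to the same node. The contribution of $M$ to the first product is
\[
\nu_D^{-1/2}\nu_M^{-1}\sum_{u:F\to\mathcal V}(\varphi\psi)(u)\prod_{a\in D}(1+w_{u(a)})\prod_{a\in M}(1+w_{u(a)})^2 .
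\]
Its contribution to the second is a sum of $|M|$ such expressions, each with the factor of one matched position omitted. All factors have the form $1+w^{(a)}_{u(a)}$ with $|w^{(a)}|\le2R+R^2$.

Expand them over the subsets $K\subset F$, and expand $\varphi\psi$ into its projections $\pi_{D\cup S}$. By \eqref{eq:cs} and Lemma~\ref{lem:B}, the supremum over $w$ of the term indexed by $(S,K)$ has second moment at most
\[
C\,\nu_S^{-1}\,\nu_{K\setminus(D\cup S)}^{-1}\,\E\big[(\pi_{D\cup S}(\varphi\psi))^2\big].
\]
By \eqref{eq:contr}, this tends to zero unless $S=\emptyset$ and $K\subset D$. Each embedding of $D$ has the same number $(1+o(1))\nu_M$ of extensions to $F$. The remaining terms therefore sum to $(1+o(1))\Lambda(\varphi\otimes_M\psi;w)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:structure}}\label{app:structure}

We decompose the kernels into products of factors with vanishing contractions. The Gaussian behaviour of such factors is the fourth-moment phenomenon of \citet{dejong} and \citet{np}. Related decompositions of polynomials were obtained by \citet{ds} and \citet{hmp}. Here we must also follow the dependence on the weights.

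For each non-zero type $t=(t_1,\dots,t_L)$, let $\mathcal H_t$ be the space of symmetric admissible sequences of that type, with
\[
(\varphi,\psi)=\lim_N\E[\Lambda(\varphi;0)\Lambda(\psi;0)]=t!\lim_N\E[\varphi\psi],\qquad t!=\prod_ct_c! .
\]
Sequences at distance zero are identified. The space $\mathcal H_t$ is closed in an ultraproduct of Hilbert spaces, so it is a Hilbert space.

An element of $\mathcal H_t$ is \emph{primitive} if it is orthogonal to all symmetrized products $\psi\otimes\chi$ of admissible sequences on non-empty frames. By induction on $|t|$, the symmetrized tensor products of one or more primitive elements span a dense subspace of $\mathcal H_t$.

\begin{lemma}\label{lem:primitive}
Let $\varphi$ be primitive on $T$ and let $\psi$ be admissible. If $M$ matches a non-empty proper subset of $T$, then $\varphi\otimes_M\psi\to0$ in $L^2$.
\end{lemma}

\begin{proof}
Let $B$ be the matched subset and $A=T\setminus B$. Consider the Hilbert--Schmidt operator $v\mapsto\E_A[\varphi v]$ from kernels on $B$ to kernels on $A$. Let $\lambda_N$ be its operator norm. A variable $\zeta_S$ with $S$ meeting both $B$ and $D$ occurs in at most one of $\varphi$ and $\psi$, and it is integrated out by $\E_D$. After averaging $\psi$ over these variables, the contraction is obtained by applying the operator in the variables of $B$. Hence
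\[
\E[(\varphi\otimes_M\psi)^2]\le\lambda_N^2\,\E[\psi^2].
\]

Suppose that $\lambda=\lim_N\lambda_N>0$. When $\lambda_N>\lambda/2$, take leading unit singular vectors $v_A$ and $v_B$. Set them to zero for the other $N$. The kernel $v_A=\lambda_N^{-1}\E_A[\varphi v_B]$ is degenerate, because $\varphi$ is. It also satisfies $v_A^2\le4\lambda^{-2}\E_A[\varphi^2]$, so it is admissible. The same holds for $v_B$. But $\E[\varphi\,(v_A\otimes v_B)]\to\lambda$, which contradicts the primitivity of $\varphi$.
\end{proof}

\begin{lemma}\label{lem:hermite}
Let $\varphi_1,\dots,\varphi_\ell$ be primitive elements on frames of sizes $d_1,\dots,d_\ell$, orthonormal in $\bigoplus_t\mathcal H_t$. Set $X_k=\Lambda(\varphi_k;0)$ and $g_k=\nabla\Lambda(\varphi_k;0)$. Then part 1 of Proposition~\ref{prop:structure} holds. For $\varphi^{\otimes\beta}=\bigotimes_k\varphi_k^{\otimes\beta_k}$ and every $R$,
\begin{equation}\label{eq:hermite}
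\|\Lambda(\varphi^{\otimes\beta};\cdot)-H_\beta(X+G\,\cdot)\|_R=o_P(1).
\end{equation}
The symmetrizations of the $\varphi^{\otimes\beta}$ are orthogonal, with squared norms $\beta!$.
\end{lemma}

\begin{proof}
In this proof, all remainders are uniform on every fixed ball. Apply the second formula of Lemma~\ref{lem:product} to $\varphi_j$ and $\varphi_k$. By Lemma~\ref{lem:primitive}, only the matchings that cover both frames contribute, so
\[
\langle\nabla\Lambda(\varphi_j;w),\nabla\Lambda(\varphi_k;w)\rangle=d_k\one\{j=k\}+o_P(1).
\]
At $w=0$, this gives the limit of $GG^\top$.

Fix $R$ and $b\ge1$. For $|w|\le R$, the vector polynomial $x\mapsto\nabla\Lambda(\varphi_k;xw)$ is bounded by $\sqrt{d_k}+o_P(1)$ on $[-b,b]$. Its non-constant coefficients therefore have norm at most $C/b+o_P(1)$, with $C$ depending only on $d_k$. Since $b$ is arbitrary,
\begin{equation}\label{eq:affine}
\nabla\Lambda(\varphi_k;w)=g_k+o_P(1),\qquad\Lambda(\varphi_k;w)=X_k+\langle g_k,w\rangle+o_P(1).
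\end{equation}

Now apply both formulas of Lemma~\ref{lem:product} to $\varphi_k$ and an admissible $\psi$. Only the matchings with $|M|=0$ or $|M|=d_k$ contribute. Subtracting one formula from the other gives
\[
\Lambda(\varphi_k\otimes\psi;w)=\Lambda(\varphi_k;w)\Lambda(\psi;w)-d_k^{-1}\langle\nabla\Lambda(\varphi_k;w),\nabla\Lambda(\psi;w)\rangle+o_P(1).
\]
Suppose that \eqref{eq:hermite} holds for $\beta$, and take $\psi=\varphi^{\otimes\beta}$. By \eqref{eq:markov}, we may differentiate \eqref{eq:hermite}. With \eqref{eq:affine}, the right-hand side becomes $x_kH_\beta-\partial_kH_\beta$ evaluated at $X+Gw$, up to $o_P(1)$. This is the Hermite polynomial whose $k$-th index is raised by one. Thus \eqref{eq:hermite} follows by induction.

The vector $X$ is tight, so it has a limit $X_\infty$ in distribution. For $\beta\ne0$, the variable $\Lambda(\varphi^{\otimes\beta};0)$ is centred and bounded in $L^2$, and it converges in distribution to $H_\beta(X_\infty)$. Hence $\E H_\beta(X_\infty)=0$. So $X_\infty$ has the moments of the standard normal distribution, and they determine it.

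By Lemma~\ref{lem:product}, $\Lambda(\varphi^{\otimes\beta};0)\Lambda(\varphi^{\otimes\beta'};0)$ is the sum of a sequence bounded in $L^2$ and a sequence tending to zero in $L^1$. Its mean therefore converges to $\E[H_\beta(X_\infty)H_{\beta'}(X_\infty)]=\beta!\,\one\{\beta=\beta'\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
The $\bar h_t$ lie in the closed span of the symmetrized products of countably many primitive elements, on frames of size at most $d$. Orthonormalize these elements within each type to obtain $(\varphi_k)$. If all the $\bar h_t$ are primitive, take instead the non-zero $\bar h_t$, normalized. By Lemma~\ref{lem:hermite}, we have the orthogonal expansion
\[
(\bar h_t)_t=\sum_\beta c_\beta\,\mathrm{sym}(\varphi^{\otimes\beta}),\qquad\sum_\beta\beta!c_\beta^2=\lim_N\E[\Phi_N(0)^2]=1 .
\]
Only indices with $1\le\sum_k\beta_kd_k\le d$ occur. Part 1 is in Lemma~\ref{lem:hermite}. Part 2 follows from Lemma~\ref{lem:expansion} and \eqref{eq:hermite}, with \eqref{eq:sup} applied to the tail of the expansion.

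The estimator $\widehat V_N$ is unchanged when $h$ is replaced by $h-\theta$. Expanding $(h_W-\theta)(h_{W'}-\theta)$ into projections gives
\[
\widehat V_N/\sigma_N^2=\Phi_N(0)^2-\sum_{t,t'}(1+o(1))\,\Lambda(\bar h_t\otimes\bar h_{t'};0),
\]
which is bounded in $L^1$. The linear case occurs exactly when all the $\bar h_t$ are primitive, and the family is then finite. In that case, by \eqref{eq:hermite}, the last sum equals
\[
\sum_{j,k}c_jc_k(X_jX_k-\one\{j=k\})+o_P(1)=\Phi_N(0)^2-1+o_P(1).
\]
This proves part 3. For part 4, the hypothesis makes $\bar h_t$ zero in $\mathcal H_t$ when $|t|\ge2$, and every element with $|t|=1$ is primitive.
\end{proof}

\section{Proof of Proposition~\ref{prop:lindeberg}}\label{app:lindeberg}

\begin{proof}
We may assume that $\pi_Th\ne0$. By \eqref{eq:var}, $Q\le C\,\E_S[(\pi_Th)^2]/\E[(\pi_Th)^2]$. In case 1, this bound is a fixed integrable variable. In case 2, it is bounded in $L^2$. Since $\nu_S\to\infty$, both cases follow.

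In case 3, $\pi_Th$ is a polynomial of bounded degree in the entries indexed by $T$, with coefficients depending on the labels in $T$. Every configuration of these labels has probability at least $c^d$. Given the labels, the $L^2$ and $L^4$ norms are equivalent on such polynomials, uniformly over the compact parameter range. So case 2 applies.

In case 4, let $\chi_e$ be the entry $Y_e$, centred and standardized given the labels. Expanding the kernel gives
\[
\pi_Th=\sum_Eb_E\prod_{e\in E}\chi_e .
\]
Here $E$ runs over edge sets in $T$ that form copies of subgraphs of the motif, and $b_E$ depends on the labels. The terms are orthogonal, so $\max b_E^2\le c^{-d}\,\E[(\pi_Th)^2]$. Each $\chi_e^2$ has conditional mean one and is at most $C/\rho_N$. Therefore $Q\le C'\max_E\rho_N^{-e(E,S)}$, where $e(E,S)$ is the number of edges of $E$ inside $S$. By hypothesis, this bound is $o(\nu_S)$.
\end{proof}

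\end{document}
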